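# Feasible sets on which two notions of well-posedness for monotone equilibrium problems agree

Claude

*Autonomous unpublished manuscript*

**MSC:** 49K40, 90C33, 46B10

**Keywords:** Equilibrium problem; Well-posedness; Saddle point; Weak local compactness

**Abstract.** Bianchi, Kassay and Pini introduced two notions of well-posedness for equilibrium problems, one coming from optimization and one from variational inequalities. We compare them on a closed convex subset of a Banach space, for monotone bifunctions that are upper semicontinuous in the first variable and convex and lower semicontinuous in the second.

We show that the notions agree for all such bifunctions if and only if the set is weakly locally compact. We also characterize the sets on which each implication holds separately, with and without concavity in the first variable.

For Lipschitz concave–convex saddle point problems, the second notion always implies the first if and only if at least one of the two strategy sets is boundedly weakly compact.

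## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Banach space $X$, and let $f:D\times D\to\mathbb R$ vanish on the diagonal. The equilibrium problem EP asks for $\bar a\in D$ with $f(\bar a,b)\ge0$ for all $b\in D$. Put
$$g(a)=\inf_{b\in D}f(a,b),\qquad E(\epsilon)=\{a\in D: f(a,b)\ge-\epsilon\|a-b\|\ \ \forall b\in D\}.$$

**Definition 1** (*See* [3]). EP is *$T_{opt}$-well-posed* if it has a unique solution $\bar a$ and $g(a_n)\to0$ implies $a_n\to\bar a$. It is *$T_{vi}$-well-posed* if it has a solution and $\operatorname{diam}E(\epsilon)\to0$ as $\epsilon\downarrow0$.

In [3] the two notions are shown to be independent. The implication $T_{vi}\Rightarrow T_{opt}$ is obtained there under assumptions that include the triangle inequality $f(a,b)\le f(a,c)+f(c,b)$. This inequality is natural for optimization, but it already fails for matrix games. The convex versions of the model problems share a different property, monotonicity.

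**Definition 2.** $\mathcal M(D)$ is the class of bifunctions $f$ such that

(i) $f(a,a)=0$ and $f(a,b)+f(b,a)\le0$;

(ii) $f(a,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,b)$ is upper semicontinuous.

The subclass $\mathcal S(D)$ consists of those $f$ for which $f(\cdot,b)$ is also concave.

The class $\mathcal S(D)$ covers convex minimization, concave–convex saddle point problems and affine monotone variational inequalities. We ask: *on which feasible sets does monotonicity make the two notions agree?* The answer involves two conditions.

**(A)** Whenever $d_n\in D$ and $\|d_n\|\to\infty$, the sequence $d_n/\|d_n\|$ has a nonzero weak cluster point.

**(B)** $D$ is *boundedly weakly compact*, that is, its bounded subsets are relatively weakly compact.

Both are invariant under translations, and together they amount to weak local compactness. Each entry of the following table is necessary and sufficient for the implication to hold throughout the class.

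| | $\mathcal S(D)$ | $\mathcal M(D)$ |
|---|---|---|
| $T_{vi}\Rightarrow T_{opt}$ | (B) | (B) |
| $T_{opt}\Rightarrow T_{vi}$ | (A) | $D$ bounded or weakly locally compact |
| $T_{opt}\Leftrightarrow T_{vi}$ | $D$ weakly locally compact | $D$ weakly locally compact |

The first row is related to the Brøndsted–Rockafellar property, which maximal monotone operators enjoy in reflexive spaces [7]. Related principles for saddle functions and monotone bifunctions appear in [15] and [6]. Our proofs that (B) is sufficient adapt this circle of ideas, and we claim no novelty for them.

In the opposite direction, [2] constructs operators without the Brøndsted–Rockafellar property on particular nonreflexive spaces, such as $c_0$. Also, [17] characterizes weak compactness by a bilinear minimax equality. Neither kind of failure suffices here. On an arbitrarily prescribed set, we need a problem that has a solution, has small gaps far from it, and has small residuals only near it. To our knowledge, the necessity statements in the first row and the other two rows are new.

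Section 2 collects some tools. Section 3 constructs a Lipschitz game which can be placed on any two sets that fail (B). In Section 4 we use it to prove the first row (Theorem 1) and its two-player form (Theorem 2). Section 5 proves the second row (Theorems 3 and 4). Section 6 deduces the third row and gives examples.

## 2. Preliminaries

We use the following standard facts about $f\in\mathcal M(D)$ (see [4,5]).

**(F1)** A point $c$ solves EP if and only if $f(b,c)\le0$ for all $b\in D$. In particular, the solution set is convex.

**(F2)** If $D$ is weakly compact, then EP has a solution.

**(F3)** If $c$ solves EP on $D\cap U$, where $U$ is a neighbourhood of $c$, then it solves EP on $D$.

The class $\mathcal M(D)$ is stable under adding $\phi(b)-\phi(a)$, with $\phi$ convex and continuous. A *saddle function* is concave in its first variable and convex in its second. It is *skew* if $F(x,y)=-F(y,x)$. We write
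$$F'(x,y;h)=\lim_{t\downarrow0}\frac{F(x,y+th)-F(x,y)}t .$$

Condition (A) is a weak form of asymptotic compactness (compare [19]). The next lemma describes its failure.

**Lemma 1.** *Suppose that $D$ contains a net $\{d_\alpha\}$ such that $\|d_\alpha\|\to\infty$ and $d_\alpha/\|d_\alpha\|$ has no nonzero weak cluster point. Then there exist $\kappa\in(0,1/2]$, points $d_j\in D$ and functionals $u_j,w_j\in B_{X^*}$ with the following properties, where $q=\kappa^2/16$ and $z_j=d_j/\|d_j\|$:*

(i) *$\|d_j\|\ge q^{-j}$ and $u_j(z_j)=\kappa$;*

(ii) *$|w_i(z_j)|\le q^j$ for $i\le j$, and $|u_i(z_j)|\le q^j$ for $i<j$;*

(iii) *$\sup_jw_j(z)\ge\kappa\|z\|$ for all $z$ in a closed subspace $Z$ containing every $z_j$.*

*If $X$ is separable, we can take $Z=X$. Moreover, (A) fails. Thus (A) for sequences implies (A) for nets.*

**Proof.** Passing to a subnet, let $d_\alpha/\|d_\alpha\|\to z^{**}$ weak\* in $X^{**}$. Either $z^{**}=0$ or $z^{**}\notin X$. Let $V=\ker z^{**}\subseteq X^*$. In both cases there is $\kappa\in(0,1/2]$ with
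$$\sup_{w\in B_V}w(x)=\operatorname{dist}(x,\mathbb Rz^{**})\ge2\kappa\|x\|,\qquad x\in X.$$
So for every $x$ some $w\in B_V$ satisfies $w(x)=\kappa\|x\|$.

We construct the sequences inductively. List in advance all finite rational combinations of the $z_i$ as $v_1,v_2,\dots$, in such a way that $v_j$ involves only indices $i<j$. At step $j$, choose $w_j\in B_V$ with $w_j(v_j)=\kappa\|v_j\|$. Elements of $V$ tend to zero along the normalized net, so we can choose $d_j$ from the net with $\|d_j\|\ge q^{-j}$ and (ii). Then choose $u_j\in B_V$ with $u_j(z_j)=\kappa$.

By density, (iii) holds on the closed span $Z$ of the $z_j$. If $X$ is separable, let $\{v_j\}$ be dense in $X$ instead. Finally, a weak cluster point of $\{z_j\}$ lies in $Z$ and is annihilated by every $w_i$, so it is zero. □

**Lemma 2.** *$D$ is weakly locally compact if and only if (A) and (B) hold.*

**Proof.** Translate a given point of $D$ to $0$. Suppose that $D\cap U$ is weakly compact for a closed convex weak neighbourhood $U$ of $0$. Every bounded subset of $D$ lies in a multiple of $D\cap U$, which gives (B). Choose $\rho>\sup_{D\cap U}\|\cdot\|$. If $d_n\in D$ and $\|d_n\|\to\infty$, then eventually $\rho d_n/\|d_n\|\in D\setminus U$. This sequence has weak cluster points by (B), and none of them is zero.

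Conversely, assume (A) and (B). If every $D\cap U$ were unbounded, $D$ would contain a weakly null net with norms tending to infinity. Its normalization would be weakly null, contrary to Lemma 1. So some $D\cap U$ is bounded, and it is weakly compact by (B). □

## 3. A Lipschitz game on sets that fail (B)

Consider, with the supremum norm,
$$P=\{x\in c_0:1\ge x_1\ge x_2\ge\cdots\},\qquad P_0=\{x\in P:x_1\le\tfrac12\}.$$
Let $\sigma^m\in P_0$ have its first $m$ coordinates equal to $1/2$ and the others equal to $0$. Put
$$\delta_n=(n+1)2^{-n},\qquad \beta_k=8k2^{-k},\qquad\text{so that }\sum_k\beta_k=16 .$$

The starting point is Wald's game of naming the larger integer [18]. We superpose versions of it at all scales $2^{-k}$, with weights that depend on the strategies. The stakes then vanish along $\sigma^n$, while the marginal gain from naming a larger integer does not.

**Lemma 3.** *There is a skew saddle function $G$ on $P\times P$ such that*

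(i) $G(x,y')-G(x,y)\le2\sup_n(y_n-y'_n)^++\sum_k\beta_k|y_k-y'_k|$;

(ii) *$G(0,y)\ge0$ and $G(\sigma^n,y)\ge-\delta_n$;*

(iii) $\limsup_{m\to\infty}\,[G'(x,y;\sigma^m-y)+G'(y,x;\sigma^m-x)]\le-(x_1^2+y_1^2)/48$.

**Proof.** For fixed $k\ge1$ write $\xi_n=\exp(-2^kx_n)$, $\eta_n=\exp(-2^ky_n)$ and $\xi_0=0$. Define
$$W_k(x,y)=\sum_{n\ge1}\xi_n(\eta_{n+1}-\eta_n)=\sum_{n\ge1}(\xi_n-\xi_{n-1})(1-\eta_n).\tag{3.1}$$
The two sums agree by summation by parts. The differences in them are nonnegative and add up to at most $1$. Hence $0\le W_k\le1$. Moreover, $2^{-k}W_k$ is $1$-Lipschitz in each variable, nonincreasing in $x$, and nondecreasing and concave in $y$. Put
$$\chi_k(x)=(x_k-x_{k+1})^{1+1/k},\qquad H(x,y)=\sum_{k\ge1}2^{-k}\chi_k(x)\big(k+W_k(x,y)\big),$$
$$G(x,y)=H(y,x)-H(x,y).$$

Clearly $H(x,\cdot)$ is concave. For $r=1+1/k$, the function $p^r(k+\mathrm e^{-u})$ is convex on $[0,\infty)^2$. Indeed, for $p>0$ its Hessian has positive diagonal and determinant $rp^{2r-2}\mathrm e^{-u}(1-\mathrm e^{-u})\ge0$. Since
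$$k+W_k(x,y)=k\eta_1+\sum_n(\eta_{n+1}-\eta_n)(k+\xi_n),$$
it follows that $H(\cdot,y)$ is convex. Thus $G$ is a skew saddle function.

Property (i) follows from the stated properties of $W_k$, the bound $\sum_k\chi_k\le1$, and
$$|\chi_k(y)-\chi_k(y')|\le2|y_k-y'_k|+2|y_{k+1}-y'_{k+1}|.$$
Property (ii) follows from $H\ge0$, $H(0,\cdot)=0$ and $H(\sigma^n,\cdot)\le\delta_n$.

For (iii), put $x^t=x+t(\sigma^m-x)$ and $y^t=y+t(\sigma^m-y)$. By symmetry it suffices to show that the right derivative $\Delta_m$ of $H(x^t,y)-H(x,y^t)$ at $t=0$ satisfies
$$\limsup_m\Delta_m\le-x_1^2/48 .$$
We have $\chi_k(x^t)\le\chi_k(x)$ for $k\ne m$, and $\chi_m(x^t)\le\chi_m(x)+t$. Therefore
$$H(x^t,y)-H(x,y^t)\le t\delta_m+\sum_k\chi_k(x)\,2^{-k}\big[W_k(x^t,y)-W_k(x,y^t)\big].$$
Differentiate the first sum in (3.1) with respect to $x$ and the second with respect to $y$. The derivative of $2^{-k}[W_k(x^t,y)-W_k(x,y^t)]$ at $0$ is
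$$-\frac12\sum_{n\le m}(\xi_n\eta_{n+1}-\xi_{n-1}\eta_n)+\sum_nx_n\xi_n(\eta_{n+1}-\eta_n)+\sum_ny_n\eta_n(\xi_n-\xi_{n-1}).$$
The first sum telescopes to $\xi_m\eta_{m+1}$, which tends to $1$ as $m\to\infty$. Each of the other two is at most $2^{-k}/\mathrm e\le1/(2\mathrm e)$. Dominated convergence, first in $t$ and then in $m$, gives
$$\limsup_m\Delta_m\le\Big(\frac1{\mathrm e}-\frac12\Big)\sum_k\chi_k(x)\le-\frac18\sum_k\chi_k(x).$$

If $x\neq0$, let $\lambda=x_1/3$. Every $p\ge0$ satisfies $p\le\lambda^{-1}p^{1+1/k}+\lambda^k$. Taking $p=x_k-x_{k+1}$ and summing gives $x_1\le\lambda^{-1}\sum_k\chi_k(x)+x_1/2$. Hence $\sum_k\chi_k(x)\ge x_1^2/6$, which proves (iii). □

We next extend $G$, keeping a form of (iii) on the set $\Omega=[-1/4,3/4]^{\mathbb N}\subset\ell^\infty$. The convex correction below is the usual device for composing with a difference of convex maps [12].

**Lemma 4.** *There is a Lipschitz skew saddle function $\Phi$ on $\ell^\infty\times\ell^\infty$ which agrees with $G$ on $P_0\times P_0$ and satisfies*
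$$\inf_m\Phi'(x,x;\sigma^m-x)\le-\frac{(x_1-\inf_nx_n)^2}{48},\qquad x\in\Omega.\tag{3.2}$$

**Proof.** For $x\in\Omega$ put $\check x_n=\min_{j\le n}x_j$ and $(Jx)_n=\check x_n-\inf x$. Then $J:\Omega\to P$ is Lipschitz and is the identity on $P_0$. Define
$$\phi(x)=38(\limsup x-\inf x)+\sum_k\beta_k(x_k-\check x_k).$$
Both terms are nonnegative, convex and Lipschitz, and both vanish on $P_0$. Set
$$\hat G(x,y)=G(Jx,Jy)+\phi(y)-\phi(x).$$
This function is skew and Lipschitz on $\Omega\times\Omega$.

To see that $\hat G(x,\cdot)$ is convex, let $y=\lambda y'+(1-\lambda)y''$ and $w=\lambda Jy'+(1-\lambda)Jy''$, where $\lambda\in[0,1]$. Then $(Jy-w)_k=\theta_k-\theta$, where $\theta_k\ge0$ and $\theta\ge0$ are the gaps in the concavity inequalities for $\check y_k$ and $\inf y$. Lemma 3(i) gives
$$G(Jx,Jy)-G(Jx,w)\le18\theta+\sum_k\beta_k\theta_k\le\lambda\phi(y')+(1-\lambda)\phi(y'')-\phi(y).$$
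Convexity now follows from that of $G(Jx,\cdot)$.

We prove (3.2) for $\hat G$. Put $v=Jx$, so that $v_1=x_1-\inf x\le1$, and let $x^t=x+t(\sigma^m-x)$.

Suppose first that $\inf x<\liminf x$. Choose $m$ with $\inf_{n>m}x_n>\inf x$. For small $t$,
$$\inf x^t=(1-t)\inf x+t/2,\qquad Jx^t=(1-t)v,\qquad \phi(x^t)\le(1-t)\phi(x)-19t.$$
By Lemma 3(i), $\hat G(x,x^t)\le18t-19t=-t$, which suffices.

Suppose instead that $\inf x=\liminf x$. For every $m$ we have $\inf x^t=(1-t)\inf x$ and $\phi(x^t)\le\phi(x)$. The sequence $Jx^t-[v+t(\sigma^m-v)]$ vanishes at indices $n\le m$ and takes values in $[0,t/2]$ at the others. Lemma 3(i) yields
$$\hat G'(x,x;\sigma^m-x)\le G'(v,v;\sigma^m-v)+\sum_{k>m}\beta_k .$$
Now apply Lemma 3(iii) at $(v,v)$.

Finally, let $L$ be a Lipschitz constant of $\hat G$ in each variable, and put
$$\Psi(x,y)=\sup_{x'\in\Omega}\inf_{y'\in\Omega}\big[\hat G(x',y')-L\|x-x'\|+L\|y-y'\|\big].$$
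This is the McShane extension, applied to one variable at a time. Each step preserves concavity, convexity and the two Lipschitz constants. Take $\Phi(x,y)=\frac12(\Psi(x,y)-\Psi(y,x))$. It agrees with $\hat G$ on $\Omega\times\Omega$. □

The following is a version of James's criterion for weak compactness [13].

**Lemma 5.** *If $0\in D$ and (B) fails, there are a bounded sequence $z_n\in D$ and a bounded linear map $T:X\to\ell^\infty$ with $Tz_n=\sigma^n$.*

**Proof.** Some bounded $S\subseteq D$ has a point $z^{**}\notin X$ in its weak\* closure. Choose $x^*\in X^*$ with $z^{**}(x^*)=1$. The set $\{x\in S:x^*(x)>1/2\}$ is bounded, bounded away from $0$, and not relatively weakly compact. By the Kadec–Pełczyński theorem [1, Theorem 1.5.6], such a set contains a basic sequence. Multiplying its terms by factors in $(0,1)$, we obtain a basic sequence $z_n\in D$ with $x^*(z_n)=1/2$.

The functionals $\sum_n\alpha_nz_n\mapsto x^*(\sum_{n\ge j}\alpha_nz_n)$ are uniformly bounded in $j$. Their Hahn–Banach extensions are the coordinates of $T$. □

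In this situation let $Q=\overline{\operatorname{conv}}\{0,z_1,z_2,\dots\}\subseteq D$ and $\rho\ge\sup_n\|z_n\|$. Checking first on convex combinations, we get
$$TQ\subseteq P_0,\qquad \|x\|\le2\rho\,(Tx)_1\quad(x\in Q),\qquad \inf_n\|z_n\|>0.\tag{3.3}$$

Now let $D_i\subseteq X_i$, $i=1,2$, be closed convex sets that contain $0$ and fail (B). Let $z_n^i,T_i,Q_i$ be as above, with a common $\rho$. Let $N$ be a Lipschitz constant of $\Phi(T_1x,T_2y)$ in each variable, and define on $X_1\times X_2$
$$F(x,y)=\Phi(T_1x,T_2y)+(N+1)\big(\operatorname{dist}(y,Q_2)-\operatorname{dist}(x,Q_1)\big).\tag{3.4}$$

**Proposition 1.** *$F$ is a Lipschitz saddle function with the following properties.*

(i) *For all $x,y$ we have $F(x,0)\le0\le F(0,y)$, $F(z_n^1,y)\ge-\delta_n$ and $F(x,z^2_n)\le\delta_n$.*

(ii) *Let $0<\epsilon<1$, and suppose that for all $u\in Q_1$, $v\in Q_2$,*
$$F(x,v)-F(x,y)\ge-\epsilon\|v-y\|,\qquad F(x,y)-F(u,y)\ge-\epsilon\|u-x\|.$$
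*Then $\|x\|^2+\|y\|^2\le768\rho^3\epsilon$.*

(iii) *If the two sets of data coincide, then $F$ is skew. In this case $\gamma(x)=\inf_{y\in Q}F'(x,x;y-x)$ is nonpositive, and $\gamma(x_n)\to0$ implies $x_n\to0$.*

**Proof.** For every $v\in Q_2$,
$$F(x,v)-F(x,y)\le N\|v-y\|-(N+1)\operatorname{dist}(y,Q_2).\tag{3.5}$$
Hence $F(x,\cdot)$ has the same infimum on $Q_2$ as on $X_2$. The analogous statement holds in the first variable. Since $F(x,y)=G(T_1x,T_2y)$ on $Q_1\times Q_2$, assertion (i) follows from Lemma 3(ii).

In (ii), inequality (3.5) gives $(N+1)\operatorname{dist}(y,Q_2)\le(N+\epsilon)\operatorname{dist}(y,Q_2)$. So $y\in Q_2$, and likewise $x\in Q_1$. Moving $y$ towards $z_m^2$ and $x$ towards $z_m^1$, we find that both derivatives in Lemma 3(iii), taken at $T_1x$ and $T_2y$, are at least $-2\rho\epsilon$. Thus $(T_1x)_1^2+(T_2y)_1^2\le192\rho\epsilon$, and (3.3) applies.

In (iii), convexity and (3.5) give
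$$\gamma(x)\le\inf_{y\in Q}F(x,y)\le-\operatorname{dist}(x,Q).$$
If $\gamma(x_n)\to0$, choose $y_n\in Q$ with $\|x_n-y_n\|\to0$. Then $Tx_n\in\Omega$ for large $n$. The distance to $Q$ does not increase when $x_n$ moves towards $z_m$, so (3.2) gives $(Tx_n)_1-\inf Tx_n\to0$. Hence $(Ty_n)_1\to0$, and $y_n\to0$ by (3.3). □

## 4. From $T_{vi}$ to $T_{opt}$

**Theorem 1.** *The following are equivalent:*

(i) *$D$ satisfies (B);*

(ii) *for every $f\in\mathcal M(D)$ and $\epsilon>0$, each $a$ with $g(a)\ge-\epsilon^2$ lies within distance $\epsilon$ of $E(\epsilon)$;*

(iii) *$T_{vi}\Rightarrow T_{opt}$ for every $f\in\mathcal M(D)$;*

(iv) *$T_{vi}\Rightarrow T_{opt}$ for every Lipschitz skew saddle function on $D\times D$.*

**Proof.** Assume (i), and let $g(a)\ge-\epsilon^2$. By (F2), there is $c\in K=D\cap(a+2\epsilon B_X)$ with
$$f(c,b)+\epsilon\|b-a\|-\epsilon\|c-a\|\ge0,\qquad b\in K.$$
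Taking $b=a$ gives $\epsilon\|c-a\|\le f(c,a)\le-f(a,c)\le\epsilon^2$. By (F3), the displayed inequality holds for all $b\in D$. Hence $c\in E(\epsilon)$, which proves (ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate.

Suppose that (i) fails. Translate so that $0\in D$, and take for $f$ the skew function (3.4) with $D_1=D_2=D$. By Proposition 1(i), $0$ solves EP and $g(z_n)\to0$. Since $z_n\not\to0$, EP is not $T_{opt}$-well-posed. On the other hand, if $a\in E(\epsilon)$ and $\epsilon<1$, then Proposition 1(ii) applies to $(a,a)$. So $\operatorname{diam}E(\epsilon)=O(\sqrt\epsilon)$, and (iv) fails. □

For saddle point problems, compactness on one side is enough, and it cannot be dispensed with. Let $D_i\subseteq X_i$ be nonempty closed convex subsets of Banach spaces. Let $F:D_1\times D_2\to\mathbb R$ be a saddle function, upper semicontinuous in $x$ and lower semicontinuous in $y$. As in [3], the associated EP is defined by
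$$f((x,y),(u,v))=F(x,v)-F(u,y).$$
We give $X_1\times X_2$ the sum norm. Here $-g$ is the duality gap.

**Theorem 2.** *The following are equivalent:*

(i) *at least one of $D_1$, $D_2$ satisfies (B);*

(ii) *$T_{vi}\Rightarrow T_{opt}$ for every such $F$;*

(iii) *$T_{vi}\Rightarrow T_{opt}$ for every Lipschitz saddle function $F$ on $D_1\times D_2$.*

**Proof.** Assume, by symmetry, that $D_1$ satisfies (B). Let $g(x_0,y_0)\ge-\epsilon^2$ with $0<\epsilon<1$. Put $K=D_1\cap(x_0+B_{X_1})$ and
$$\Psi(x,y)=F(x,y)-\epsilon\|x-x_0\|+\epsilon\|y-y_0\|.$$
The function $\psi(y)=\max_{x\in K}\Psi(x,y)$ is finite, lower semicontinuous and bounded below by $F(x_0,y_0)-\epsilon^2$. Ekeland's principle [9] gives $y_1\in D_2$ that minimizes $\psi+\frac\epsilon2\|\cdot-y_1\|$.

The Kneser–Fan theorem [10,14] gives the minimax equality for a real saddle function whose maximizing variable ranges over a compact convex set on which the function is upper semicontinuous. Applying it in the weak topology, we get $x_1\in K$ such that $(x_1,y_1)$ is a saddle point of $\Psi(x,y)+\frac\epsilon2\|y-y_1\|$ on $K\times D_2$. Comparing the values at $(x_0,y_1)$ and $(x_1,y_0)$ yields
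$$\epsilon\|x_1-x_0\|+\tfrac\epsilon2\|y_1-y_0\|\le F(x_1,y_0)-F(x_0,y_1)\le\epsilon^2.$$
In particular $\|x_1-x_0\|<1$, so by concavity $(x_1,y_1)$ is a saddle point on $D_1\times D_2$. It belongs to $E(2\epsilon)$ and lies within $2\epsilon$ of $(x_0,y_0)$. This proves (ii), which contains (iii).

If both sets fail (B), translate them to contain $0$ and use (3.4). By Proposition 1(i), $(0,0)$ is a saddle point and $g(z^1_n,z^2_n)\ge-2\delta_n$. By Proposition 1(ii), $\operatorname{diam}E(\epsilon)\to0$. Thus (iii) fails. □

**Remark 1.** These counterexamples cannot be uniformly smooth. Let $f\in\mathcal M(D)$ satisfy
$$f(a,b)\le f(a,c)+f(c,b)+\omega(\|a-c\|)\|b-c\|,$$
where $\omega$ is nondecreasing and $\omega(0+)=0$. This holds when $f$ has a uniformly continuous derivative in its second variable. If $g(a)\ge-\epsilon^2$, Ekeland's principle for $f(a,\cdot)$ gives $c\in E(\epsilon+\omega(\epsilon))$ with $\|c-a\|\le\epsilon$. So $T_{vi}\Rightarrow T_{opt}$ for such $f$, on every $D$.

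## 5. From $T_{opt}$ to $T_{vi}$

Both sufficiency proofs in this section start in the same way. Suppose that $f\in\mathcal M(D)$ is $T_{opt}$-well-posed, with solution $0$ after a translation, but is not $T_{vi}$-well-posed. Then there exist $r>0$, $\epsilon_n\downarrow0$ and $a_n\in E(\epsilon_n)$ with $\|a_n\|\ge r$. Put $\lambda_n=r/\|a_n\|$ and $c_n=\lambda_na_n\in D$. Then
$$\|c_n\|=r,\qquad \lambda_nf(a_n,b)\ge-\epsilon_n(\|b\|+r)\quad(b\in D).\tag{5.1}$$

**Theorem 3.** *The implication $T_{opt}\Rightarrow T_{vi}$ holds for every $f\in\mathcal S(D)$ if and only if $D$ satisfies (A). If (A) fails and $X$ is separable, the counterexample can be an affine variational inequality with compact skew linear part.*

**Proof.** Assume (A), and suppose that we are in the situation (5.1). We claim that there are a finite set $I\subseteq D$ containing $0$ and a number $R\ge1$ such that
$$\max_{p\in I}f(p,b)\ge1\qquad\text{whenever }b\in D,\ \|b\|\ge R.$$
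Otherwise, for each pair $(I,R)$ choose $b_{I,R}\in D$ of norm at least $R$ with $f(p,b_{I,R})<1$ for all $p\in I$. By Lemma 1, the normalized net has a weak cluster point $z\in D\setminus\{0\}$. Since $f(p,0)\le0$, convexity gives $f(p,b_{I,R}/\|b_{I,R}\|)\le1/R$ for $p\in I$. Hence $f(p,z)\le0$ for every $p\in D$. By (F1), $z$ is a second solution, a contradiction.

Using convexity again, and $f(0,\cdot)\ge0$, the claim gives
$$\max_{p\in I}f(p,b)\ge\|b\|/R-1,\qquad b\in D.$$
By concavity and (5.1), $f(c_n,b)\ge-\epsilon_n(\|b\|+r)$. For large $n$ we have $\tau_n=R\epsilon_n<1$, and then
$$\max_{p\in I}\big[(1-\tau_n)f(c_n,b)+\tau_nf(p,b)\big]\ge-\epsilon_n(r+R),\qquad b\in D.$$
If the maximum of finitely many real convex functions on a convex set is bounded below by a constant, some convex combination of them has the same lower bound [11]. By concavity we obtain $p_n\in\operatorname{conv}I$ such that $b_n=(1-\tau_n)c_n+\tau_np_n$ satisfies $g(b_n)\ge-\epsilon_n(r+R)$. But $\|b_n\|\to r$, which contradicts $T_{opt}$-well-posedness.

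Conversely, let (A) fail and let $0\in D$. With the data of Lemma 1, define
$$\Lambda(a,b)=\sum_{i\ge1}q^i\big(u_i(a)w_i(b)-w_i(a)u_i(b)\big),$$
$$f(a,b)=\Lambda(a,b)+\operatorname{dist}(b,Z)-\operatorname{dist}(a,Z).$$
Then $f\in\mathcal S(D)$ and $0$ solves EP. Splitting the sum into $i\le j$ and $i>j$, Lemma 1(i)–(ii) gives
$$|\Lambda(a,z_j)+\kappa q^jw_j(a)|\le8q^{j+1}\|a\|,\qquad a\in X.\tag{5.2}$$
The points $q^{-j}z_j$ belong to $D\cap Z$. Testing with them,
$$g(a)\le-\kappa\sup_jw_j(a)+8q\|a\|-\operatorname{dist}(a,Z).$$
By Lemma 1(iii), $\sup_jw_j(a)\ge\kappa\|a\|-2\operatorname{dist}(a,Z)$. Since $2\kappa\le1$ and $8q=\kappa^2/2$, we obtain
$$g(a)\le-\tfrac12\kappa^2\|a\|.$$
So EP is $T_{opt}$-well-posed. On the other hand, (5.2) gives
$$f(z_j,b)\ge\Lambda(z_j,b-z_j)\ge-q^j\|b-z_j\|.$$
The unit vectors $z_j$ thus belong to $E(q^j)$, and EP is not $T_{vi}$-well-posed. If $X$ is separable, take $Z=X$. Then $f(a,b)=\Lambda(a,b-a)$, as required. □

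Without concavity the answer changes, and the game of Section 3 is needed again.

**Theorem 4.** *The implication $T_{opt}\Rightarrow T_{vi}$ holds for every $f\in\mathcal M(D)$ if and only if $D$ is bounded or weakly locally compact.*

**Proof.** *Sufficiency.* If $D$ is bounded, then $g\ge-\epsilon\operatorname{diam}D$ on $E(\epsilon)$, and the implication follows.

Let $D$ be weakly locally compact, and suppose that we are in the situation (5.1). Convexity and monotonicity give
$$f(b,c_n)\le\epsilon_n(\|b\|+r),\qquad b\in D.\tag{5.3}$$
By (F1), every weak cluster point of $\{c_n\}$ solves EP. Hence $c_n\to0$ weakly, by (B). Choose a closed convex weak neighbourhood $U$ of $0$ such that $K=D\cap U$ is weakly compact. We may assume that $c_n\in K$.

Let $\mu$ be the Minkowski functional of $D+B_X$. It is sublinear, $0\le\mu\le\|\cdot\|$, and $\mu(b-c_n)\le1+r$ for all $b\in D$. By (F2), there is $b_n\in K$ with
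$$f(b_n,b)+\sqrt{\epsilon_n}\,\big(\mu(b-c_n)-\mu(b_n-c_n)\big)\ge0,\qquad b\in K.\tag{5.4}$$
Taking $b=c_n$ and using (5.3), we get $\mu(b_n-c_n)\to0$.

By (5.4) and monotonicity, $f(b,b_n)\le(1+r)\sqrt{\epsilon_n}$ for $b\in K$. So any weak cluster point $\bar b$ of $\{b_n\}$ solves EP on $K$. By convexity of the solution set, so does $\bar b/2$, which is interior to $U$. Then (F3) and uniqueness give $\bar b=0$. Thus $b_n\to0$ weakly.

For large $n$, the point $b_n$ is interior to $U$, and (5.4) holds for all $b\in D$. Hence $g(b_n)\to0$, and therefore $\|b_n\|\to0$. It follows that
$$\mu(-c_n)\le\mu(b_n-c_n)+\|b_n\|\to0 .$$
So there are $0<\tau_n\to0$ and $d_n\in D$ with $\|c_n+\tau_nd_n\|\le\tau_n$. Then $\|d_n\|\to\infty$ and $d_n/\|d_n\|\to0$ weakly, contrary to (A).

*Necessity.* Let $D$ be unbounded and not weakly locally compact. By Lemma 2 and Theorem 3, we may assume that (A) holds and (B) fails. A cluster point given by (A) is a recession direction $e\ne0$ of $D$. Choose $e^*\in X^*$ with $e^*(e)=1$ and put $Y=\ker e^*$. We write points of $X=Y\oplus\mathbb Re$ as $(x,t)$.

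Take a bounded set $S\subseteq D$ that is not relatively weakly compact. Move its points along $e$ to the hyperplane $e^*=1+\sup_Se^*$, and take the closed convex hull. After a translation, this gives a closed convex set $D_0\subseteq Y$ which contains $0$, fails (B), and satisfies
$$D_0\times[-1,\infty)\subseteq D.$$
Let $F$ be the skew function (3.4) on $Y\times Y$ built from $D_0$. Let $A_0x$ be the subdifferential of $F(x,\cdot)$ at $x$. The operator $A_0$ is monotone, has nonempty values and bounded range, and $0\in A_00$. Put $t_n=\sqrt{\delta_n}\le1$ and
$$M=\{((x,t),(x^*,0)):t\ge0,\ x^*\in A_0x\}\ \cup\ \{((z_n,-t_n),(0,-t_n)):n\ge1\}.$$
Each of the two parts is monotone. For $x^*\in A_0x$ we have $\langle x^*,x-z_n\rangle\ge F(z_n,x)\ge-t_n^2$, so their union $M\subseteq X\times X^*$ is monotone too.

Let $K^*$ be a closed ball of $X^*$ containing the range of $M$. The Debrunner–Flor lemma ([8]; see [16, Lemma 1.7]) states that a monotone subset of $X\times K^*$ admits a monotone extension in $X\times K^*$ over any prescribed point of $X$. Hence a maximal monotone subset $\tilde M$ of $X\times K^*$ containing $M$ has full domain. By maximality, it is closed in the product of the norm and weak\* topologies. For $a=(x,t)$ and $b=(y,s)$ in $D$, define
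$$f(a,b)=\max_{a^*\in\tilde Ma}\langle a^*,b-a\rangle+t(s-t).$$
Then $f\in\mathcal M(D)$, and $0$ solves EP. Also
$$f((z_n,-t_n),b)\ge-2t_n(s+t_n),$$
so $(z_n,-t_n)\in E(2t_n\|e^*\|)$. By (3.3), EP is not $T_{vi}$-well-posed.

It remains to prove $T_{opt}$-well-posedness. Let $a=(x,t)\in D$ and $(x^*,\tau)\in\tilde Ma$. Comparison with a point of $M$ over $(x,0)$ gives $\tau t\ge0$. If $t<0$, then $f(a,a+\lambda e)\le\lambda t$ for all $\lambda>0$, so $g(a)=-\infty$.

Let $t\ge0$. For $y\in Y$ and $0<\lambda<1$, put $x_\lambda=x+\lambda(y-x)$ and take $x_\lambda^*\in A_0x_\lambda$. Comparison with the corresponding point of $M$ over $(x_\lambda,t)$ gives
$$\langle x^*,y-x\rangle\le\langle x_\lambda^*,y-x\rangle\le\frac{F(x_\lambda,y)}{1-\lambda}.$$
Letting $\lambda\downarrow0$ shows that $x^*\in A_0x$. Testing with $b=(y,0)$, $y\in Q$, we obtain
$$g(x,t)\le\gamma(x)-t^2.$$
By Proposition 1(iii), every sequence along which $g$ tends to $0$ converges to $0$. This also gives uniqueness of the solution. □

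## 6. Equivalence of $T_{opt}$ and $T_{vi}$

Combining Lemma 2 with Theorems 1, 3 and 4 answers the question of the Introduction.

**Corollary 1.** *For a nonempty closed convex subset $D$ of a Banach space, the following are equivalent:*

(i) *$T_{opt}$- and $T_{vi}$-well-posedness coincide on $\mathcal M(D)$;*

(ii) *they coincide on $\mathcal S(D)$;*

(iii) *$D$ is weakly locally compact.*

**Corollary 2.** *In either class, the two notions coincide on the closed unit ball of $X$ if and only if $X$ is reflexive. They coincide on $X$ itself if and only if $X$ is finite dimensional.*

**Example 1.** The cone $\{(x,t)\in\ell^2\times\mathbb R:\|x\|\le t\}$ satisfies (A) and (B), so the notions coincide on it. The cone $\ell^2_+$ satisfies (B) but not (A), so only $T_{vi}\Rightarrow T_{opt}$ holds for all problems in either class. On $\ell^1_+$ both implications fail.

**Example 2.** The cylinder $D=B_{\ell^1}\times\mathbb R$ is unbounded and satisfies (A) but not (B). On it, $T_{opt}\Rightarrow T_{vi}$ holds throughout $\mathcal S(D)$ and fails in $\mathcal M(D)$. Thus concavity cannot be removed from Theorem 3.
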